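\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}

\title{Counting Ranks:\\ A Simple Proof of the Exceedance Design Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

Suppose we set a cutoff at the 90th percentile of a sample drawn in groups.
The share of the population under that cutoff will not be exactly 90\%. How
large is the error? Noonan (2026) showed that it is asymptotically normal,
and that groups of size $m$ multiply its variance by $1+(m-1)\rho_I(p)$. Here
$\rho_I(p)$ is the correlation between threshold indicators at the target
level $p$. We obtain both conclusions from one count. Add a few groups to the
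sample and rank all the observations. By symmetry, each moment of the error
nearly equals the same moment for an ordinary sample proportion. The proof
needs no moving threshold, tail bound or uniform-integrability step, and zero
variance is not a separate case. The count also bounds the error of the
variance formula in finite samples.

\section{Checking a cutoff against new observations}

\subsection{Two more classrooms}

A school district tests $n$ pupils, sampled by classroom. It wants the score
with a fraction $p$ of all pupils beneath it. As an estimate it takes the
$k$th lowest sampled score, where $k$ is close to $np$. The fraction $C$ of
all pupils beneath this estimate is its \emph{coverage}.

Pick a pupil from a new classroom. She falls between the estimated cutoff and
the true one with probability $|C-p|$. Two pupils from two new classrooms both
do so with probability $(C-p)^2$. The mean squared error is therefore the
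probability of a simple event.

Now add both classrooms to the sample and line everyone up by score. The
estimated cutoff stands near position $k$. The true cutoff stands just after
position $N$, where $N$ counts the pupils beneath it. About $|k-N|$ pupils
stand between the two. Any pair of classrooms is equally likely to be the new
pair. So we expect
\[
\E(C-p)^2\approx \E(k-N)^2/n^2 .
\]
The right side is essentially the variance of the sample proportion $N/n$.
The estimated cutoff has dropped out.

\subsection{The result}

With $d$ new classrooms, the same count gives the $d$th moment. We bound its
error and so prove Theorem~1 of \citet{noonan}, under the same assumptions and
with both conclusions. That theorem is Noonan's. Our contribution is the
proof, together with a finite-sample bound that follows from it.

Section~2 gives the proof. Section~3 gives the finite-sample bound, which the
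proof does not use. Section~4 compares the argument with earlier ones, and
Section~5 records its limits.

\section{The coverage law}

\subsection{Setup}

The sample consists of $b$ clusters with $m\ge2$ scores each, and $n=bm$.
Fix a level $p\in(0,1)$, written $p_0$ by Noonan. His assumptions are as
follows.
\begin{itemize}
\item \textbf{(A1)} The clusters are independent copies of one exchangeable
random vector $(S_1,\dots,S_m)$.
\item \textbf{(A2)} The common CDF $F$ of its coordinates is continuous.
\item \textbf{(A3)} A test score is drawn from $F$, independently of the
sample.
\end{itemize}
Scores in one cluster may be tied, and $F$ need not have a density.

Let $k=\lceil(n+1)p\rceil$ and $p_n=k/(n+1)$. We assume $k\le n$, which holds
for all large $b$. The cutoff $\hat q$ is the $k$th smallest score. By (A3),
its coverage given the sample is $C=F(\hat q)$.

Let $q_p=F^{-1}(p)$, and let $\rho_I(p)$ be the correlation of
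$\ind{S_1\le q_p}$ and $\ind{S_2\le q_p}$. Put
\[
D(p)=1+(m-1)\rho_I(p),\qquad v=p(1-p)D(p).
\]
In one cluster, the number of scores at most $q_p$ has mean $mp$ and variance
$p(1-p)[m+m(m-1)\rho_I(p)]=mv$.

From now on, replace every score $S$ by $F(S)$. The scores become uniform on
$[0,1]$, and $C$ is the $k$th smallest of them. The threshold $q_p$ becomes
$p$, because the events $\{S\le q_p\}\subseteq\{F(S)\le p\}$ both have
probability $p$.

\subsection{Statement and proof}

\begin{quote}
\textbf{Theorem 1} \citep{noonan}\textbf{.} Assume (A1)--(A3), fix $m$, and
let $b\to\infty$. Then
\[
\sqrt n\,(C-p_n)\xrightarrow{d}\mathcal N(0,v)
\qquad\text{and}\qquad n\Var(C)\to v .
\]
\end{quote}

Here $\mathcal N(0,0)$ is the point mass at zero. Our only outside input is
the central limit theorem in its moment form
\citep[Section~30]{billingsley}. It has two parts, each valid for every
$\sigma^2\ge0$.
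\begin{itemize}
\item \textbf{(M1)} If $\xi_1,\xi_2,\dots$ are bounded and iid, with mean
zero and variance $\sigma^2$, then every moment of
$(\xi_1+\dots+\xi_s)/\sqrt s$ tends to that of $\mathcal N(0,\sigma^2)$.
\item \textbf{(M2)} Random variables whose moments all tend to those of
$\mathcal N(0,\sigma^2)$ converge to it in distribution.
\end{itemize}

\medskip\noindent\textbf{Proof.}
Fix an integer $d\ge1$ and draw a pool of $b+d$ clusters. Rank its $n+dm$
observations from the lowest score up, breaking ties by label. Let $N$ count
the scores at most $p$.

A \emph{list} is an ordered $d$-tuple of observation labels. It is a
\emph{test list} if its entries belong to different clusters. The number of
test lists is $T=(n+m)(n+2m)\cdots(n+dm)$. Write $U_1,\dots,U_d$ for the
scores on a list and $R_1,\dots,R_d$ for their ranks.

Given a test list, set its $d$ clusters aside. Let $C'$ be the score of the
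$k$th remaining observation, and let $k'$ be its rank in the full pool. Then
$k\le k'\le k+dm$, and $C'$ has the law of $C$. The $U_i$ are iid uniform and
independent of $C'$. In particular, they almost surely differ from $C'$. Hence
\begin{equation}\label{eq:test}
\E(C-p)^d
=\E\prod_{i=1}^d\bigl(\ind{U_i\le C'}-\ind{U_i\le p}\bigr)
=\E\prod_{i=1}^d\bigl(\ind{R_i\le k'}-\ind{R_i\le N}\bigr).
\end{equation}
Sum the last product over test lists, and compare that sum with the expansion
\begin{equation}\label{eq:all}
(k-N)^d=\sum_{\text{all lists}}\ \prod_{i=1}^d
\bigl(\ind{R_i\le k}-\ind{R_i\le N}\bigr).
\end{equation}

A list contributes to either sum only if all its ranks lie in
$(\min(k,N),\,\max(k,N)+dm]$. This window has length $L=|k-N|+dm$. A list
contributes equally to both sums unless some entry shares a cluster with
another entry or has rank in $(k,k+dm]$. Within the window, there are at most
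$d\cdot L^{d-1}\cdot2dm$ such exceptions: choose the position of that entry,
then the other entries, then the entry itself. Every product lies in $[-1,1]$,
so taking expectations gives
\begin{equation}\label{eq:main}
\bigl|\,T\,\E(C-p)^d-\E(k-N)^d\,\bigr|\le 4d^2m\,\E L^{d-1}.
\end{equation}

Apart from the bounded constant $k-(n+dm)p$, the variable $k-N$ is a sum of
$b+d$ bounded iid terms with mean zero and variance $mv$. By (M1), every
moment of $(k-N)/\sqrt n$ tends to that of $G\sim\mathcal N(0,v)$. Thus
$L/\sqrt n$ has bounded moments, and the right side of \eqref{eq:main} is
$O(n^{(d-1)/2})$. Divide by $n^{d/2}$ and use $T/n^d\to1$:
\[
\E\bigl[\sqrt n\,(C-p)\bigr]^d\longrightarrow \E G^d
\qquad\text{for every } d\ge1.
\]
The cases $d=1,2$ give $n\Var(C)\to v$. The normal limit follows from (M2),
since $|p_n-p|<1/n$. \hfill$\square$

\subsection{Interpretation and scope}

Inequality \eqref{eq:main} explains why the indicator correlation at $p$ is
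the relevant one. Its count $N$ records only which side of $p$ each score
falls on. The proof never looks at the cluster law at another level.

The argument yields convergence of all moments. It never divides by $v$, so it
includes $D(p)=0$. Exchangeability within a cluster serves only to compute the
count variance. Without it, the proof still applies to iid clusters with a
common continuous marginal, with $\rho_I(p)$ averaged over pairs.

\section{The same count gives a finite-sample bound}

\citet[Section~8]{noonan} raises the question of accuracy when clusters are
few. For the standard deviation, the cases $d=1,2$ give a bound that depends
only on the number of clusters.

\begin{quote}
\textbf{Proposition 1 (uniform error).} Assume (A1)--(A3). For all $b$,
$m\ge2$ and $p$ with $k\le n$,
\[
|\E C-p|\le\frac1{b+1},\qquad
\left|\sd(C)-\sqrt{\frac{v}{n+m}}\right|\le\frac4{b+1}.
\]
\end{quote}

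\noindent\textbf{Proof.}
Note that $p\le k-np<p+1$. For $d=1$, summing \eqref{eq:test} shows that
$(n+m)\E C$ is the expected number of observations with $R_1\le k'$. Since
$R_1\ne k'$ and $k\le k'\le k+m$, that number lies between $k$ and $k+m-1$.
So $(n+m)|\E C-p|\le m$, which is the first claim.

For $d=2$, the last product in \eqref{eq:test} is the indicator that both
ranks lie in $J=(\min(k',N),\max(k',N)]$. Let $H$ count the test lists with
this property, so that $\E H=T\,\E(C-p)^2$. Put $\Delta=k+m-N$.

Every $J$ lies in $(\min(k,N),\max(k+2m,N)]$, which gives
$H\le(|\Delta|+2m)^2$. If $\Delta\ge2m$, every $J$ contains $(N,k]$. If
$\Delta\le-2m$, every $J$ contains $(k+2m,N]$. In either case the common
interval holds $|\Delta|-m$ ranks, so $H\ge(|\Delta|-m)(|\Delta|-2m)$. Thus
$\bigl|\sqrt H-|\Delta|\bigr|\le2m$ always. The triangle inequality in $L^2$
gives
\[
\bigl|\sqrt T\,\|C-p\|_2-\|\Delta\|_2\bigr|\le2m .
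\]
We have $\Var\Delta=(n+2m)v$ and $|\E\Delta|=|k-np+m(1-2p)|\le2m$. Divide by
$\sqrt T=\sqrt{(n+m)(n+2m)}\ge m(b+1)$ to get
\[
-\frac2{b+1}\le\|C-p\|_2-\sqrt{\frac v{n+m}}\le\frac4{b+1}.
\]
Finally, $0\le\|C-p\|_2-\sd(C)\le|\E C-p|\le1/(b+1)$. \hfill$\square$

\medskip
Consequently $n\Var(C)/v\to1$ whenever $bv/m\to\infty$. The level, the cluster
size and the cluster law may all change with $b$.

The constant 4 is conservative, but the order $1/b$ cannot be improved. Take
clusters $(U,1-U)$ with $U$ uniform, and let $p=1/2$. Then $v=0$ and $k=b+1$.
The variable $2C-1$ is the minimum of $b$ independent uniforms, so
$\sd(C)\sim1/(2b)$.

\section{Relation to existing methods}

\subsection{Proofs by inversion}

The design effect goes back to \citet{kish}. \citet{woodruff} obtained
quantile intervals by inverting intervals for a proportion. Quantile
linearization formalizes that link, using a positive derivative of $F$
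\citep{ghosh,ff}. \citet{ramos} study coverage under dependence through counts
at every level and through Berry--Esseen bounds for sample quantiles.

The simplest earlier proof of Theorem~1 that we know is Noonan's own
\citep[Section~2.2 and Appendix~B.9]{noonan}. It rewrites the CDF of $C$ in
terms of a count at the moving level $p_n+x/\sqrt n$. It applies the CLT at
$p$, then transfers it to the moving level by bounding the variance of count
increments. Chebyshev's inequality handles $v=0$ separately. The variance
limit then takes a second argument. That argument applies Hoeffding's
inequality to both tails and deduces uniform integrability.

We keep the reduction to uniform scores and the CLT for the count at $p$,
which we use in its moment form. The comparison of \eqref{eq:test} with
\eqref{eq:all} replaces every other step. For the variance formula, even the
CLT is unnecessary. The cases $d=1,2$ of \eqref{eq:main} require only the mean
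and variance of $N$.

\subsection{Proofs by symmetry}

Ranking a test point among the sample is the basic device of conformal
prediction \citep{vgs}. \citet[Theorem~1 and Proposition~1]{lbw} add one whole
test cluster and bound the mean coverage of a pooled quantile. Our case $d=1$
is a version of their argument. We claim no novelty for the mean bound in
Section~3.

Several test points have also been used before, for unclustered data.
\citet{gumbel} find the law of the number of future observations exceeding an
order statistic. \citet{marques} derives the Beta law of coverage from the
ranks of exchangeable test scores. In scenario optimization, \citet{campi} use
extra samples and symmetry to identify the law of a violation probability from
its moments.

Those calculations give exact universal laws, which are not available under
clustering. The step we add is to center each test indicator by
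$\ind{U_i\le p}$ in place of the constant $p$. The expectation is unchanged.
But every nonzero term now lies in the short window between $k$ and $N$, where
a crude count is accurate enough. We have not seen this step used to prove a
limit law for clustered quantiles.

\section{Scope and further questions}

The count relies on the clusters having a common law, as Theorem~1 assumes. It
does not give Noonan's separate extension to prescribed unequal sizes, his
Proposition~2. The inversion proof does cover that setting.

Our finite-sample bound concerns the mean and standard deviation. It does not
control the error in a normal tail probability. Nor does it identify the bias
at order $1/n$. For $d=1$, that term depends on the observations at ranks
$k+1,\dots,k+m-1$, and on how many of their cluster-mates rank below them. A
closer count there may help with the bias question that Noonan leaves open.

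\section*{Disclosure of AI assistance}

An AI model developed the argument and wrote this paper. The proofs have not
been checked in a proof assistant.

\begin{thebibliography}{99}

\bibitem[Billingsley(1995)]{billingsley}
P.~Billingsley. \emph{Probability and Measure}, 3rd edition. Wiley, 1995.

\bibitem[Campi and Garatti(2008)]{campi}
M.~C. Campi and S.~Garatti. The exact feasibility of randomized solutions of
uncertain convex programs. \emph{SIAM Journal on Optimization},
19:1211--1230, 2008.

\bibitem[Francisco and Fuller(1991)]{ff}
C.~A. Francisco and W.~A. Fuller. Quantile estimation with a complex survey
design. \emph{Annals of Statistics}, 19:454--469, 1991.

\bibitem[Ghosh(1971)]{ghosh}
J.~K. Ghosh. A new proof of the Bahadur representation of quantiles and an
application. \emph{Annals of Mathematical Statistics}, 42:1957--1961, 1971.

\bibitem[Gumbel and von Schelling(1950)]{gumbel}
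E.~J. Gumbel and H.~von Schelling. The distribution of the number of
exceedances. \emph{Annals of Mathematical Statistics}, 21:247--262, 1950.

\bibitem[Kish(1965)]{kish}
L.~Kish. \emph{Survey Sampling}. Wiley, 1965.

\bibitem[Lee et~al.(2023)]{lbw}
Y.~Lee, R.~F. Barber, and R.~Willett. Distribution-free inference with
hierarchical data. arXiv:2306.06342, 2023.

\bibitem[Marques(2023)]{marques}
P.~C. Marques~F. Universal distribution of the empirical coverage in split
conformal prediction. arXiv:2303.02770, 2023.

\bibitem[Noonan(2026)]{noonan}
A.~Noonan. The exceedance design effect: Effective sample size for thresholds
under clustering. arXiv:2608.21262, version dated 1 October 2026.

\bibitem[Ramos et~al.(2026)]{ramos}
T.~R. Ramos, H.~Graziadei, and L.~M.~C. Cabezas. Conformal prediction via
transported Beta laws. arXiv:2605.19024, 2026.

\bibitem[Vovk et~al.(2005)]{vgs}
V.~Vovk, A.~Gammerman, and G.~Shafer. \emph{Algorithmic Learning in a Random
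World}. Springer, 2005.

\bibitem[Woodruff(1952)]{woodruff}
R.~S. Woodruff. Confidence intervals for medians and other position measures.
\emph{Journal of the American Statistical Association}, 47:635--646, 1952.

\end{thebibliography}

\end{document}
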